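# AN ELEMENTARY CONVERGENCE ANALYSIS FOR A SHIFTED POLAR ALGORITHM IN SYMMETRIC LOW RANK ORTHOGONAL TENSOR APPROXIMATION

Claude

*Autonomous unpublished manuscript*

**Abstract:** We give a short proof of the theorem of Du and Hu on their algorithm for the symmetric rank $r$ orthogonal approximation of a real symmetric tensor $\mathcal A$ of order $m\ge3$ and dimension $n$. If the total shift exceeds $m(m-1)\rho(\mathcal A)^2$, where $\rho(\mathcal A)$ is the spectral radius, then the iterates converge to a KKT point. The objective values converge at the rate $O(p^{-1-\kappa})$ and the iterates at the rate $O(p^{-\kappa/2})$, where $\kappa=2/((4m+3)^{nr}-2)$. This covers both parameter ranges of the original theorem and improves its exponents. No Łojasiewicz inequality or abstract convergence theorem is quoted. Beyond calculus and linear algebra, the proof uses only Banach's theorem on symmetric tensors and Puiseux's theorem in one variable.

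**Key words:** *symmetric tensor, orthogonal approximation, polar decomposition, global convergence, sublinear rate, Puiseux series*

**Mathematics Subject Classification:** *15A69, 90C26*

## 1 Introduction

Low rank approximation is a basic operation on tensors [12], and applications such as blind source separation require the rank one terms to be orthogonal. This paper concerns the symmetric low rank orthogonal approximation (SLROA) of a symmetric tensor.

Many methods for orthogonal approximation iterate a polar decomposition, see [4, 9, 15, 18]. Du and Hu [6] combined the shift of Kolda and Mayo [13] with the proximal term of Hu and Ye [9]. For suitable parameters, they proved that the resulting algorithm converges for every tensor, at a sublinear rate whose exponent depends only on the order and the dimension. They prove convergence separately for two parameter ranges, using the abstract theorem of [2], the Kurdyka–Łojasiewicz property and, for the second range, an error bound for polar factors. For the rate they follow [8]: they compare two sequences of multipliers and apply the effective gradient inequality of D'Acunto and Kurdyka [5] to the Lagrangian.

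The shortest alternative known to us is to verify the hypotheses of the theorem of Schneider and Uschmajew [19]. This is done for power methods in [11, 20] and for polar iterations by Li and Zhang [15]. It rests on the analytic Łojasiewicz inequality, whose exponent depends on the tensor and the limit point, so a result such as [5] is still needed for a uniform rate. Both routes therefore leave the main difficulty in a quoted gradient inequality. The proofs of the effective inequalities in [5, 17] in turn require semialgebraic geometry and degree bounds for algebraic sets.

In this paper we prove the required inequality directly, by minimizing one explicit polynomial, given in (3.4). The entries of its minimizers are eigenvalues of matrices depending on a single parameter, and the chain rule finishes the argument. The inequality holds near a whole level set, so it applies to the iterates before they are known to converge. Convergence and both rates then follow in a few lines, for both parameter ranges at once.

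Several ideas are borrowed. Following the points of smallest gradient on nearby level sets goes back to [5, 14], and differentiation along an arc is the usual last step in proofs of gradient inequalities. Adding high even powers to turn a minimization into an eigenvalue problem is the method of Hanzon and Jibetean [7], based on that of Möller and Stetter [16]. The estimates for one iteration are of a standard type [6, 13, 15], as are the summations in Sections 4 and 5 [1, 6, 19]. Our contribution is the proof of Lemma 3.4, which combines the first three of these ideas and needs no semialgebraic geometry.

Section 2 describes the algorithm and states the theorem. Section 3 contains the lemmas. Convergence is proved in Section 4 and the rates in Section 5, and Section 6 concludes.

## 2 Preliminaries and Algorithmic Description

### 2.1 Notation

Fix integers $m\ge3$ and $1\le r\le n$, and a real symmetric tensor $\mathcal A\in\mathrm S(\otimes^m\mathbb R^n)$. Inner products are entrywise, and $\|\cdot\|_F$ is the Frobenius norm. We write $\mathcal A\mathbf x^k$ for the contraction of $\mathcal A$ with $k$ copies of $\mathbf x\in\mathbb R^n$. The *spectral radius* is
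$$\rho(\mathcal A):=\max\{|\mathcal A\mathbf x^m|:\|\mathbf x\|=1\}.$$
Banach's theorem [3], which is also used in [6], states that for all $\mathbf u_1,\dots,\mathbf u_m\in\mathbb R^n$,
$$|\langle\mathcal A,\mathbf u_1\otimes\cdots\otimes\mathbf u_m\rangle|\le\rho(\mathcal A)\|\mathbf u_1\|\cdots\|\mathbf u_m\|.\tag{2.1}$$
For $X\in\mathbb R^{n\times r}$ put $E(X):=X^\top X-I$. The *Stiefel manifold* $\mathrm{St}(r,n)$ is the compact set where $E(X)=0$.

### 2.2 The symmetric low rank orthogonal approximation problem

The SLROA problem is to minimize $\|\mathcal A-\sum_{i=1}^r\lambda_i\mathbf x_i^{\otimes m}\|^2$ over $\lambda\in\mathbb R^r$ and $X=[\mathbf x_1,\dots,\mathbf x_r]\in\mathrm{St}(r,n)$. For fixed $X$ the best coefficients are $\lambda_i=\mathcal A\mathbf x_i^m$, which leaves the problem
$$\max_{X\in\mathrm{St}(r,n)}\ f(X):=\sum_{i=1}^r(\mathcal A\mathbf x_i^m)^2.\tag{2.2}$$
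The $i$-th column of $\nabla f(X)$ is $2m(\mathcal A\mathbf x_i^m)\mathcal A\mathbf x_i^{m-1}$. A feasible $X$ is a *KKT point* if $\nabla f(X)=XS$ for some symmetric matrix $S$.

On all of $\mathbb R^{n\times r}$, define the polynomial maps
$$P(X):=\tfrac12\big(X^\top\nabla f(X)+\nabla f(X)^\top X\big),\qquad G(X):=\nabla f(X)-XP(X).$$
The degree of $G$ is at most $2m+1$. For feasible $X$, the matrix $X^\top G(X)$ is skew-symmetric, so $G(X)$ is orthogonal to $XS$ for every symmetric $S$. Hence
$$\|G(X)\|_F=\min_{S=S^\top}\|\nabla f(X)-XS\|_F\qquad\text{for }X\in\mathrm{St}(r,n).\tag{2.3}$$
In particular, the KKT points are the feasible zeros of $G$.

In matrix form, the algorithm of [6] is as follows.

> **Algorithm A** (Du and Hu)
>
> **Input:** $\mathcal A$, a starting point $X^{(0)}\in\mathrm{St}(r,n)$, and parameters $\gamma,\epsilon$.
>
> For $p=0,1,2,\dots$, form
> $$V^{(p+1)}:=\frac1{2m}\nabla f(X^{(p)})+\frac{\gamma+\epsilon}{m}X^{(p)},$$
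> and let $X^{(p+1)}$ be a polar orthogonal factor of $V^{(p+1)}$.

A polar orthogonal factor of $V$ is any $Y\in\mathrm{St}(r,n)$ such that $V=YS$ with $S$ symmetric positive semidefinite. The convergence theorem concerns the infinite sequence, so we omit the stopping test.

**Theorem 2.1** (Global Convergence with Sublinear Rate)**.** *Suppose that*
$$\gamma+\epsilon>m(m-1)\rho(\mathcal A)^2,\tag{2.4}$$
*and put*
$$D:=(4m+3)^{nr},\qquad\kappa:=\frac2{D-2}\in(0,1).$$
*Then every sequence $\{X^{(p)}\}$ generated by Algorithm A converges to a KKT point $X^*$ of* (2.2)*, and*
$$0\le f(X^*)-f(X^{(p)})=O(p^{-1-\kappa}),\qquad\|X^{(p)}-X^*\|_F=O(p^{-\kappa/2}).$$
*The implied constants may depend on the tensor, the parameters and the sequence.*

*Proof.* Combine Theorems 4.1 and 5.1 below. $\square$

This contains [6, Theorem 2.1], which assumes one of the following:

(a) $\gamma>m(m-1)\rho(\mathcal A)^2$ and $\epsilon>0$;

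(b) $\gamma>m\max\{2\sqrt r,m-1\}\rho(\mathcal A)^2$ and $\epsilon\ge0$.

Each implies (2.4). Since $r\le n$, replacing $nr$ by $n^2$ gives an exponent depending only on $m$ and $n$.

The rates in that theorem are specified in [6, Theorem 6.1]. They are the two rates above with $D$ replaced by
$$2m(6m-3)^{nr+r(r+1)/2-1}.$$
This number is at least $2mD$, because $6m-3\ge4m+3$, so both exponents are improved here. As in [6, Theorem 6.1], the rate $O(p^{-1-\kappa})$ refers to the objective values. Example 5.2 shows that it is false in general for the distances $\|X^{(p)}-X^*\|_F$.

## 3 Technical Lemmas

The first lemma contains everything we need about the algorithm.

**Lemma 3.1** (One Iteration)**.** *Under* (2.4)*, there are $a,b>0$ such that any consecutive iterates $X=X^{(p)}$ and $Y=X^{(p+1)}$ satisfy*
$$f(Y)-f(X)\ge a\|Y-X\|_F^2,\qquad\|G(X)\|_F\le b\|Y-X\|_F.$$

*Proof.* Put $\sigma:=\gamma+\epsilon$ and $\rho:=\rho(\mathcal A)$. By the algorithm,
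$$\nabla f(X)+2\sigma X=YS$$
with $S$ symmetric positive semidefinite. Let $b>0$ bound the norm of the left side on $\mathrm{St}(r,n)$, so that $\|S\|_F=\|YS\|_F\le b$. Since $\nabla f(X)-X(S-2\sigma I)=(Y-X)S$, the second inequality follows from (2.3).

Next, $\langle XS,X\rangle=\operatorname{tr}S=\langle YS,Y\rangle$, and so $2\langle YS,Y-X\rangle=\langle(Y-X)S,Y-X\rangle\ge0$. Therefore
$$\langle\nabla f(X),Y-X\rangle\ge2\sigma\langle X,X-Y\rangle=\sigma\|Y-X\|_F^2.\tag{3.1}$$
Let $\mathbf x,\mathbf y$ be corresponding columns of $X,Y$, and let $\lambda:=\mathcal A\mathbf x^m$, so that $|\lambda|\le\rho$. By (2.1), the Hessian of $\mathbf z\mapsto\mathcal A\mathbf z^m$ has spectral norm at most $m(m-1)\rho$ on the unit ball. Taylor's formula gives
$$(\mathcal A\mathbf y^m)^2-\lambda^2\ge2\lambda(\mathcal A\mathbf y^m-\lambda)\ge2m\lambda\langle\mathcal A\mathbf x^{m-1},\mathbf y-\mathbf x\rangle-m(m-1)\rho^2\|\mathbf y-\mathbf x\|^2.$$
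Summing over the columns and using (3.1) proves the first inequality with $a:=\sigma-m(m-1)\rho^2$. $\square$

A *Puiseux series with denominator* $e\ge1$ is a series $\phi(t)=\sum_{i\ge i_0}c_it^{i/e}$, with $e,i_0\in\mathbb Z$ and $c_i\in\mathbb C$, that converges for small $t>0$. Sums and products of Puiseux series are Puiseux series. A nonzero series is asymptotic to its lowest term and can be differentiated term by term. Thus, for any sequence $t_j\to0^+$, we have two facts.

**(P1)** If $\phi(t_j)$ is bounded, then no exponent of $\phi$ is negative, so $\phi'(t)=O(t^{1/e-1})$.

**(P2)** If $\phi(t_j)=o(t_j)$, then every exponent of $\phi$ exceeds $1$, so $\phi'(t)\to0$.

We use the classical theorem of Puiseux in the following form. See [10, Chapter II, §1.2], applied after multiplying the matrix by a power of $t$.

**Lemma 3.2** (Puiseux's Theorem)**.** *Let $M(t)$ be a $d\times d$ matrix with entries in $\mathbb R[t,t^{-1}]$. There are $d$ Puiseux series, each with denominator at most $d$, whose values at every small $t>0$ are the eigenvalues of $M(t)$.*

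The eigenvalue method of [7, 16] extends this to certain systems of equations.

**Lemma 3.3** (Solutions Lie on an Arc)**.** *Let $q_1,\dots,q_k$ be polynomials in $\mathbf w=(w_1,\dots,w_k)$ of total degree less than $\ell$, with coefficients in $\mathbb R[t,t^{-1}]$. Let $(t_j,\mathbf w^{(j)})$ be real solutions of*
$$w_i^\ell=q_i(t,\mathbf w),\qquad i=1,\dots,k,\tag{3.2}$$
*with $t_j\to0^+$. Then along a subsequence $\mathbf w^{(j)}=\mathbf w(t_j)$, where each entry of $\mathbf w(t)$ is a real Puiseux series with denominator at most $\ell^k$.*

*Proof.* Let $\mathbf u(\mathbf w)$ be the vector of the $\ell^k$ monomials whose exponents are all less than $\ell$. Any other monomial has a factor $w_i^\ell$, and replacing that factor by $q_i$ lowers the total degree. Repeating this reduction, we obtain matrices $M_i(t)$ over $\mathbb R[t,t^{-1}]$ such that
$$w_i\,\mathbf u(\mathbf w)=M_i(t)\,\mathbf u(\mathbf w)$$
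at every solution of (3.2). One entry of $\mathbf u(\mathbf w)$ is $1$, so $w_i^{(j)}$ is an eigenvalue of $M_i(t_j)$.

For large $j$, this eigenvalue is the value at $t_j$ of one of the finitely many series given by Lemma 3.2. Pass to a subsequence on which, for each $i$, the series does not depend on $j$. Finally, replace the coefficients by their real parts, which leaves the values at $t_j$ unchanged. $\square$

We can now prove the key lemma. For the rest of the paper, let
$$\tau:=1-\frac1D.$$

**Lemma 3.4** (Gradient Inequality near a Level Set)**.** *For every $c\in\mathbb R$ there is $\delta>0$ such that*
$$\|G(X)\|_F\ge\delta\,(c-f(X))^\tau\tag{3.3}$$
*for all $X\in\mathrm{St}(r,n)$ with $0<c-f(X)<\delta$.*

*Proof.* Suppose not. Then there are $X_j\in\mathrm{St}(r,n)$ with
$$t_j:=c-f(X_j)\to0^+,\qquad\|G(X_j)\|_F=o(t_j^\tau).$$
We replace the $X_j$ by similar points that lie on an arc, and then differentiate along the arc.

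**Part I. Minimization.** For $t>0$ and $W=(w_{ik})\in\mathbb R^{n\times r}$, let
$$\Psi_t(W):=\|G(W)\|_F^2+\frac{(f(W)-c+t)^2+\|E(W)\|_F^2}{t^2}+t^2\sum_{i,k}w_{ik}^{4m+4}.\tag{3.4}$$
All terms are nonnegative and the last is coercive, so $\Psi_{t_j}$ has a global minimizer $W_j$ on $\mathbb R^{n\times r}$. At $X_j$ the middle term vanishes, and the entries of $X_j$ lie in $[-1,1]$. Since $\tau<1$,
$$\Psi_{t_j}(W_j)\le\Psi_{t_j}(X_j)\le\|G(X_j)\|_F^2+nr\,t_j^2=o(t_j^{2\tau}).$$
Consequently,
$$G(W_j)=o(t_j^\tau),\qquad f(W_j)-c+t_j=o(t_j),\qquad E(W_j)=o(t_j).\tag{3.5}$$
The last relation shows that $\{W_j\}$ is bounded.

**Part II. The arc.** The first two terms of (3.4) have degree at most $4m+2$ in $W$. After division by $(4m+4)t^2$, the equations $\nabla\Psi_t(W)=0$ therefore have the form (3.2), with $nr$ unknowns and $\ell=4m+3$. By Lemma 3.3, we may pass to a subsequence on which $W_j=W(t_j)$, where each entry of $W(t)$ is a real Puiseux series with denominator at most $D$.

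Apply (P1) to the entries of $W(t)$. By (3.5), we may also apply (P2) to $f(W(t))-c+t$ and to the entries of $E(W(t))$. As $t\to0^+$, this gives
$$W'(t)=O(t^{-\tau}),\qquad\frac d{dt}f(W(t))\to-1,\qquad\frac d{dt}E(W(t))\to0.\tag{3.6}$$

**Part III. The chain rule.** Since $\nabla f(W)=G(W)+WP(W)$ and $P(W)$ is symmetric,
$$\frac d{dt}f(W)=\langle G(W),W'\rangle+\frac12\Big\langle P(W),\frac d{dt}E(W)\Big\rangle.$$
Evaluate this at $t=t_j$. By (3.5) and (3.6), the first term on the right is $o(t_j^\tau)\,O(t_j^{-\tau})=o(1)$. The second also tends to $0$, because $P(W_j)$ is bounded. The left side tends to $-1$, a contradiction. $\square$

## 4 The Global Convergence

Lemma 3.4 requires only that the objective value be close to a given level, and monotonicity ensures this for all late iterates.

**Theorem 4.1** (Global Convergence)**.** *Under* (2.4)*, every sequence $\{X^{(p)}\}$ generated by Algorithm A converges to a KKT point $X^*$ of* (2.2)*. Moreover, there is $C>0$ such that, for all large $p$,*
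$$\|X^{(p)}-X^*\|_F\le C\big(f(X^*)-f(X^{(p)})\big)^{1/D}.\tag{4.1}$$

*Proof.* By Lemma 3.1 and compactness, $f(X^{(p)})$ is nondecreasing and has a finite limit $f^*$. Put
$$\beta_p:=f^*-f(X^{(p)})\ge0,\qquad s_p:=\|X^{(p+1)}-X^{(p)}\|_F.$$
If some $\beta_p$ is zero, Lemma 3.1 shows that the sequence stays at a zero of $G$ from then on, and we are done.

Otherwise, Lemma 3.1 and Lemma 3.4 with $c=f^*$ give an index $p_0$ such that
$$\beta_p-\beta_{p+1}\ge as_p^2\quad\text{and}\quad bs_p\ge\delta\beta_p^\tau\qquad\text{for }p\ge p_0.\tag{4.2}$$
For these $p$, concavity of $s\mapsto s^{1/D}$ yields
$$\beta_p^{1/D}-\beta_{p+1}^{1/D}\ge\frac{\beta_p-\beta_{p+1}}{D\beta_p^\tau}\ge\frac{a\delta}{Db}\,s_p.$$
Summing gives $\sum_{q\ge p}s_q\le C\beta_p^{1/D}$ with $C:=Db/(a\delta)$. Hence $X^{(p)}$ converges to some $X^*\in\mathrm{St}(r,n)$ with $f(X^*)=f^*$, and (4.1) holds. Finally, $\|G(X^{(p)})\|_F\le bs_p\to0$, so $G(X^*)=0$. $\square$

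## 5 The Sublinear Convergence Rate

The rates come from the same two inequalities (4.2).

**Theorem 5.1** (Sublinear Convergence Rate)**.** *Under* (2.4)*, let $\{X^{(p)}\}$ be generated by Algorithm A, with limit $X^*$. Then, with $\kappa=2/(D-2)$,*

(a) $0\le f(X^*)-f(X^{(p)})=O(p^{-1-\kappa})$;

(b) $\|X^{(p)}-X^*\|_F=O(p^{-\kappa/2})$.

*Proof.* Keep the notation of Section 4. We may assume that every $\beta_p$ is positive, since otherwise the sequence is eventually constant. Put $\theta:=2\tau-1=(D-2)/D$ and $K:=a\delta^2/b^2$. By (4.2), $\beta_p-\beta_{p+1}\ge K\beta_p^{1+\theta}$ for $p\ge p_0$. Convexity of $s\mapsto s^{-\theta}$ then gives
$$\beta_{p+1}^{-\theta}-\beta_p^{-\theta}\ge\theta\beta_p^{-1-\theta}(\beta_p-\beta_{p+1})\ge\theta K.$$
Thus $\beta_p\le\big(\theta K(p-p_0)\big)^{-1/\theta}$ for $p>p_0$. Since $1/\theta=1+\kappa$, this proves (a). Statement (b) follows from (a) and (4.1), because $(1+\kappa)/D=\kappa/2$. $\square$

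The proof of Theorem 2.1 is now complete. The following example explains why the two rates must be distinguished.

**Example 5.2.** Let $m=4$, $n=2$, $r=1$ and $\mathcal A\mathbf x^4=(x_1^2+x_2^2)^2-x_2^4$. Then $\rho(\mathcal A)=1$, and (2.4) reads $\sigma:=\gamma+\epsilon>12$.

At $\mathbf x=(\cos\vartheta,\sin\vartheta)^\top$ the objective is $F(\vartheta)=(1-\sin^4\vartheta)^2$. The radial and tangential components of $\nabla f$ are $8F(\vartheta)$ and $F'(\vartheta)$, so Algorithm A becomes
$$\vartheta_{p+1}=\vartheta_p+\arctan\frac{F'(\vartheta_p)}{8F(\vartheta_p)+2\sigma}=\vartheta_p-\frac4{4+\sigma}\vartheta_p^3+O(\vartheta_p^5).$$
For small $\vartheta_0>0$, the angles decrease to $0$ and $\vartheta_{p+1}^{-2}-\vartheta_p^{-2}\to8/(4+\sigma)$. The distance to the limit therefore has exact order $p^{-1/2}$, while the gap in the objective has exact order $p^{-2}$.

## 6 Conclusions

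Under the single condition $\gamma+\epsilon>m(m-1)\rho(\mathcal A)^2$, we have recovered the convergence theorem of Du and Hu, with better explicit exponents. The proof rests on two estimates for one iteration and on a gradient inequality obtained by minimizing (3.4). Lemma 3.4 uses only the degree of $f$, so it holds for every real polynomial of degree at most $2m$ on the Stiefel manifold. We do not claim that the exponent $\kappa$ is optimal.
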